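# Iterated Logarithms and Worst-Case Iteration Counts of the Multiplicative Algorithm for Optimal Allocation in Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chan, Ng and Lu proved that the multiplicative algorithm converges to the $D$-optimal allocation when the information matrices of the design points are linearly independent. We strengthen this theorem in two directions. First, without any independence, uniqueness or complementarity assumption, we expand the iterates in the scales $1/h,\ 1/(h\log h),\ 1/(h\log h\log\log h),\dots$, up to a summable remainder. This gives the exact order of every weight, and logarithms of every depth occur. Second, with $k$ design points and $p$ parameters, the worst-case number of iterations needed to satisfy the equivalence theorem within a small $\varepsilon$ has exact order $p\,\varepsilon^{-2}\log(k/p)$, provided $k\ge36p$ and $p\ge20\log\log(1/\varepsilon)$. We also prove the conjecture of Gao et al. on their algorithm for $A$-optimality, and obtain the same expansion for it.

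## 1. Introduction

The precision with which the parameters of a regression model can be estimated depends on how the experimental units are divided among the available conditions. With $p$ parameters and $k$ conditions, the optimal allocation problem asks for the proportions $w_1,\dots,w_k$ that optimize a function of the Fisher information matrix. These proportions usually have to be computed iteratively.

Early procedures are due to Wynn (1970) and Fedorov (1972). The multiplicative algorithm of Titterington (1976) and Silvey, Titterington and Torsney (1978) changes all weights at once by an explicit formula. Yu (2010a) proved, for a class of criteria, that it is monotonic and that its accumulation points are optimal. Yu (2010b) studied its local geometric rate. Gao, Chan, Ng and Lu (2013, Theorem 3) showed that the weights converge for the $D$-criterion when the information matrices are linearly independent. They also proposed an algorithm for the $A$-criterion and conjectured its monotonic convergence.

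Later work gave bounds on the speed. The error in $p^{-1}\log\det$ after $h$ steps is $O(\log(k)/h)$; see Cohen, Cousins, Lee and Yang (2019), Zhao (2022) and Chu and Li (2026). Cohen et al. showed that the *average* of $O(\varepsilon^{-1}\log(k/p))$ iterates satisfies the equivalence theorem within $\varepsilon$. Li et al. (2026) gave an example in which the average has error of order $1/h$ while the iterates converge geometrically. For the related Arimoto–Blahut algorithm, Nakagawa et al. (2021) analyzed convergence of order $1/h$ through a quadratic recurrence, under a rank assumption and further conditions. To our knowledge, neither the exact behavior of all the weights on a general problem nor the worst-case stopping time of the unaveraged algorithm has been determined.

This paper addresses both questions. Section 2 fixes the notation and the criteria. Section 3 states the results, first for $D$-optimality and then for $A$-optimality. Section 4 contains concluding remarks, and the proofs are in the Appendix.

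## 2. Model and Optimal Criteria

### 2.1 Model and Notations

Let $A_l$ be the $p\times p$ information matrix of one observation under condition $l$. In linear regression, $A_l=x_lx_l^\top$. We assume only that $A_1,\dots,A_k$ are nonzero and nonnegative definite, with a nonsingular sum. For $v\in\mathbb R^k$ put
$$M(v)=\sum_{l=1}^k v_lA_l .$$
An *allocation* is a probability vector $w\in\mathbb R^k$.

For large $t$, define
$$\lambda_0(t)=e^t,\qquad \lambda_{j+1}(t)=\log\lambda_j(t),\qquad L_0=1,\qquad L_j=\lambda_1\cdots\lambda_j .$$
Thus $L_1(t)=t$, $L_2(t)=t\log t$ and $L_3(t)=t\log t\log\log t$.

### 2.2 Optimal Criteria

We maximize $\phi(M(w))$ over allocations with $M(w)$ nonsingular, and write $d_l(w)=\operatorname{tr}\{A_l\nabla\phi(M(w))\}$.

**[C1]** *$D$-optimality.* Here $\phi(M)=p^{-1}\log\det M$ and $d_l=\operatorname{tr}(A_lM^{-1})/p$.

**[C2]** *$A$-optimality.* Here $\phi(M)=-\log\operatorname{tr}M^{-1}$ and $d_l=\operatorname{tr}(A_lM^{-2})/\operatorname{tr}M^{-1}$.

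In both cases $\sum_l w_ld_l(w)=1$, and $\phi$ has a negative definite Hessian (Lemma 1). Hence all optimal allocations have the same matrix $M^*$ and the same values $d_l^*$ of $d_l$. We use the equivalence theorem in the following form.

**Theorem 1** (Kiefer and Wolfowitz, 1960; Kiefer, 1974). *For either criterion, an allocation $w$ with nonsingular $M(w)$ is optimal if and only if $d_l(w)\le1$ for all $l$. In that case $d_l(w)=1$ whenever $w_l>0$.*

## 3. Convergence of the Computational Algorithms

### 3.1 Algorithm for $D$-optimal allocation

**Algorithm for $D$-optimal allocation**

1. Choose an allocation $w^{(0)}$ with all weights positive.
2. For $h=0,1,\dots$, set
$$w_l^{(h+1)}=w_l^{(h)}d_l(w^{(h)}),\qquad l=1,\dots,k. \tag{1}$$

The behavior of (1) is governed by a finite sequence of quadratic programs. Put $\rho_l=d_l^*\in(0,1]$, and give the symmetric matrices the inner product
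$$\langle X,Y\rangle=p^{-1}\operatorname{tr}(M^{*-1}XM^{*-1}Y),$$
with norm $\|\cdot\|$. Let $S_0$ be the union of the supports of the optimal allocations, and set
$$Z_0=\{l\notin S_0:\rho_l=1\},\qquad V_0=\operatorname{span}\{A_l:l\in S_0\}.$$
Write $P_j$ for the orthogonal projection onto $V_j^\perp$. If $Z_{j-1}\neq\emptyset$, minimize
$$Q_j(z)=\frac12\Big\|\sum_{l\in Z_{j-1}}z_lP_{j-1}A_l\Big\|^2-\sum_{l\in Z_{j-1}}z_l\qquad\text{over } z\ge0 .$$
Let $B_j=\sum_l z_lP_{j-1}A_l$ at a minimizer, let $S_j$ be the union of the supports of the minimizers, and set
$$Z_j=\{l\in Z_{j-1}\setminus S_j:\langle A_l,B_j\rangle=1\},\qquad V_j=V_{j-1}+\operatorname{span}\{A_l:l\in S_j\}.$$
The *depth* of the problem is the first $m\ge0$ with $Z_m=\emptyset$. Lemma 2 shows that this construction is well defined and that $m\le p(p+1)/2-1$. It does not involve $w^{(0)}$.

**Theorem 2.** *Let $w^{(h)}$ be given by (1), and let $m$ be the depth.*

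*(a) There are an optimal allocation $w^\infty$ with support $S_0$, vectors $v_1,\dots,v_m$ and $\kappa\in(0,1]$ such that*
$$w^{(h)}=w^\infty+\sum_{j=1}^m\frac{v_j}{L_j(h)}+O\!\left(\frac1{L_m(h)\lambda_m(h)^\kappa}\right). \tag{2}$$
*Here $M(v_j)=B_j\ne0$, and the restriction of $v_j$ to $Z_{j-1}$ is a minimizer of $Q_j$ with support $S_j$.*

*(b) For every $l$ there is $C_l\in(0,\infty)$ such that*
$$w_l^{(h)}\sim C_l\,\rho_l^{\,h}\prod_{j=1}^m\lambda_j(h)^{-\langle A_l,B_j\rangle/\rho_l}. \tag{3}$$

For $m=0$ the remainder in (2) is geometrically small. For $l\in S_j$ with $j\ge1$, part (a) gives $w_l^{(h)}\sim v_{jl}/L_j(h)$. The remainder is always summable, whereas none of the terms $1/L_j(h)$ is. All $m$ terms are therefore needed to obtain (3).

The logarithms occur even under the linear independence condition of Gao et al. (2013).

**Theorem 3.** *(a) For every $m\le p(p+1)/2-1$ there is a problem of depth $m$ with linearly independent $A_l$.*

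*(b) For every $p\ge2$ there is a linear regression problem with linearly independent matrices $x_lx_l^\top$ in which, from every positive starting allocation,*
$$w_1^{(h)}\sim\frac2h,\qquad w_2^{(h)}\sim\frac2{h\log h},\qquad\dots,\qquad w_{p-1}^{(h)}\sim\frac2{L_{p-1}(h)} .$$

The constants in Theorem 2 depend on the problem. To obtain a uniform statement, consider the usual stopping rule derived from Theorem 1,
$$\max_l d_l(w^{(h)})\le1+\varepsilon . \tag{4}$$
Unlike a bound on successive differences, this rule certifies near-optimality. Let $T(p,k,\varepsilon)$ be the largest value of the first $h$ satisfying (4), over all linear regression problems with $p$ parameters and at most $k$ design points, when (1) starts from equal weights.

**Theorem 4.** *(a) For $k\ge p$ and $0<\varepsilon\le1$,*
$$T(p,k,\varepsilon)\le8p\,\varepsilon^{-2}\log(k/p).$$

*(b) There are absolute constants $c_0,\varepsilon_0>0$ such that, for $p\ge8$, $k\ge36p$ and $0<\varepsilon\le\varepsilon_0$,*
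$$T(p,k,\varepsilon)\ge c_0\,p\,\varepsilon^{-2+\gamma_p}\log(k/p),\qquad \gamma_p=(2/3)^{\lfloor p/8\rfloor}.$$
*If also $p\ge20\log\log(1/\varepsilon)$, then $T(p,k,\varepsilon)$ equals $p\,\varepsilon^{-2}\log(k/p)$ up to absolute constant factors.*

Part (a) follows quickly from the known bound on the criterion, so the substance lies in (b). It shows that the averaging step of Cohen et al. (2019) cannot be dropped: doing so costs a factor of order $p/\varepsilon$ in the worst case. This reverses the comparison in the example of Li et al. (2026). In the worst case, (1) also needs more iterations than the Fedorov-type algorithm analyzed by Khachiyan (1996), which reaches (4) in $O(p(\varepsilon^{-1}+\log p+\log\log k))$ steps.

### 3.2 Algorithm for $A$-optimal allocation

**Algorithm for $A$-optimal allocation**

1. Choose $0<\alpha<1$ and an allocation $w^{(0)}$ with all weights positive.
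2. With $d_l$ as in [C2], set
$$w_l^{(h+1)}=w_l^{(h)}\{1-\alpha+\alpha d_l(w^{(h)})\},\qquad l=1,\dots,k. \tag{5}$$

For $p\ge2$, the algorithm of Gao et al. (2013) is the case $\alpha=1/p$. For $p=1$ their algorithm coincides with (1). The next theorem therefore contains their conjecture.

**Theorem 5.** *The iterates (5) satisfy*
$$\operatorname{tr}M(w^{(h+1)})^{-1}\le\Big(1-\frac{1-\alpha}{\alpha}\,\|w^{(h+1)}-w^{(h)}\|_1^2\Big)\operatorname{tr}M(w^{(h)})^{-1}. \tag{6}$$
*They converge to an $A$-optimal allocation. Moreover, all conclusions of Theorem 2 hold when the construction preceding it is carried out with*
$$\rho_l=1-\alpha+\alpha d_l^*,\qquad\langle X,Y\rangle=-\alpha\nabla^2\phi(M^*)[X,Y]. \tag{7}$$

## 4. Concluding Remarks

For both algorithms, every weight is asymptotic to a geometric sequence multiplied by powers of $h$ and of finitely many iterated logarithms. The exponents come from convex quadratic programs determined by the optimum.

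For the $D$-criterion we have also determined the order of the worst-case stopping time, unless $\varepsilon$ is doubly exponentially small in $p$. The absolute constants have not been optimized. For fixed $p$ and $\varepsilon\to0$, a gap of $\gamma_p$ remains between the exponents in Theorem 4. We have not obtained an analogue of Theorem 4 for the $A$-criterion.

## Appendix: Proofs of Theorems 2–5

We treat Theorems 2 and 5 together, regarding (1) as (5) with criterion [C1] and $\alpha=1$. Then (7) agrees with the definitions in Section 3.1. Write
$$r_l(w)=1-\alpha+\alpha d_l(w),\qquad X_h=M(w^{(h)})-M^*,\qquad E_j=1/(L_j\lambda_j^\kappa).$$
Since $r_l>0$, all iterates have positive weights. Until the proof of Theorem 3, the positive constants $c$, $C$ and $\kappa\le1$ may depend on the problem and the trajectory, and may change from line to line.

**Lemma 1.** *If $w$ is an allocation with nonsingular $M(w)$, and $X=\sum_l w_lc_lA_l$ with real $c_l$, then*
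$$XM(w)^{-1}X\preceq\sum_l w_lc_l^2A_l. \tag{8}$$
*The Hessian of $\phi$ is negative definite. There is $\nu<2$ such that, for every optimal $w^*$ and every symmetric $X$,*
$$\sum_l w_l^*\langle A_l,X\rangle^2\le\nu\|X\|^2. \tag{9}$$

**Proof.** Inequality (8) follows by taking a Schur complement in the nonnegative definite matrix
$$\sum_l w_l\begin{pmatrix}A_l&c_lA_l\\c_lA_l&c_l^2A_l\end{pmatrix}.$$

Put $a(X)=\operatorname{tr}\{\nabla\phi(M)XM^{-1}X\}$, which is positive for $X\ne0$. For [C1], $-\nabla^2\phi(M)[X,X]=a(X)$. For [C2] it equals $2a(X)-b(X)^2$, where $b(X)=\operatorname{tr}(M^{-2}X)/\operatorname{tr}M^{-1}$. The Cauchy–Schwarz inequality for $M^{-1/2}$ and $M^{-1/2}XM^{-1}$ gives $b(X)^2\le a(X)$. This proves negative definiteness.

Let $\nu=1$ for [C1] and $\nu=2\alpha$ for [C2]. By (8) and Theorem 1,
$$\Big\|\sum_l w_l^*c_lA_l\Big\|^2\le\nu\sum_l w_l^*c_l^2d_l^*=\nu\sum_l w_l^*c_l^2 .$$
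Take $c_l=\langle A_l,X\rangle$ and apply Cauchy–Schwarz to $\sum_l w_l^*c_l^2=\langle\sum_l w_l^*c_lA_l,X\rangle$. This gives (9). ∎

**Lemma 2.** *The construction in Section 3.1 is well defined, and:*

*(i) $0\notin\operatorname{conv}\{P_jA_l:l\in Z_j\}$ for $0\le j<m$;*

*(ii) for $1\le j\le m$, $\langle A_l,B_j\rangle\ge1$ on $Z_{j-1}$, with equality on $S_j$;*

*(iii) $0\neq B_j\in V_j\cap V_{j-1}^\perp$ for $1\le j\le m$, and $m\le p(p+1)/2-1$.*

**Proof.** Suppose (i) fails for $j=0$. Then there is a relation $\sum_{S_0\cup Z_0}c_lA_l=0$ whose coefficients on $Z_0$ are nonnegative and not all zero. Taking the trace against $\nabla\phi(M^*)$ gives $\sum c_l=0$. By convexity, some optimal allocation has support $S_0$. Adding a small positive multiple of $(c_l)$ to it gives an optimal allocation whose support meets $Z_0$, a contradiction.

Assume (i) for $j-1$. Then $Q_j$ is coercive on $z\ge0$, so it has a minimizer. Strict convexity of the squared norm makes $B_j$ unique. The optimality conditions are (ii), and they imply $B_j\ne0$. By construction $B_j\in V_j\cap V_{j-1}^\perp$.

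If (i) fails for $j$, there is a relation $\sum_{S_j\cup Z_j}c_lP_{j-1}A_l=0$ whose coefficients on $Z_j$ are nonnegative and not all zero. Pairing it with $B_j$ gives $\sum c_l=0$. Perturbing a minimizer of $Q_j$ with support $S_j$ now gives the same contradiction as before.

Finally, $1\le\dim V_0<\dots<\dim V_m\le p(p+1)/2$. ∎

**Proof of (6).** We use the bound on the inverse information matrix that underlies Yu (2010a). Let $w$ and $w^+$ be successive iterates. Apply (8) to $w^+$ with $c_l=w_l/w_l^+$, multiply on both sides by $M(w)^{-1}$, and take traces. Since $d_l=(r_l-1+\alpha)/\alpha$, this gives
$$\frac{\operatorname{tr}M(w^+)^{-1}}{\operatorname{tr}M(w)^{-1}}\le\sum_l\frac{w_ld_l(w)}{r_l(w)}=1-\frac{1-\alpha}{\alpha}\sum_l\frac{(w_l-w_l^+)^2}{w_l^+}.$$
The last sum is at least $\|w^+-w\|_1^2$ by Cauchy–Schwarz. ∎

For small symmetric $X$, define $Y(X)$ by requiring
$$\langle A,Y(X)\rangle=-\alpha\operatorname{tr}\big[A\{\nabla\phi(M^*+X)-\nabla\phi(M^*)\}\big]$$
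for all symmetric $A$. The map $Y$ is smooth, and
$$Y(X)=X+O(\|X\|^2),\qquad r_l(w^{(h)})=\rho_l-\langle A_l,Y(X_h)\rangle . \tag{10}$$

The next lemma combines the accumulation-point argument of Gao et al. (2013) with a local form of the divergence argument of Csiszár and Tusnády (1984).

**Lemma 3.** *The iterates converge to an optimal allocation $w^\infty$ with support $S_0$.*

**Proof.** For [C1], Yu (2010a, Corollary 1) shows that, from a positive start, the criterion is nondecreasing and every accumulation point is optimal.

For [C2], inequality (6) keeps $M(w^{(h)})$ in a compact set of positive definite matrices and gives $w^{(h+1)}-w^{(h)}\to0$. An accumulation point $w$ therefore has $d_l(w)=1$ on its support. By Theorem 1 it is optimal for the problem restricted to that support, so the support determines $M(w)$. Thus $M(w^{(h)})$ has finitely many accumulation points. Its increments tend to zero, so it converges. Each $d_l(w^{(h)})$ then has a limit, which is at most $1$ because $w_l^{(h)}$ is positive and bounded. Again every accumulation point is optimal.

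Hence $X_h\to0$ in both cases. Fix an optimal $w^*$, and put
$$\Psi_h=\sum_l w_l^*\log(w_l^*/w_l^{(h)}),\qquad g_l=r_l(w^{(h)})-1 .$$
By optimality, $\operatorname{tr}\{X_h\nabla\phi(M^*)\}\le0$. Therefore
$$\sum_l w_l^*g_l=-\alpha\operatorname{tr}\{X_h\nabla\phi(M^*+X_h)\}\ge\langle X_h,Y(X_h)\rangle .$$
Together with (9) and (10), this gives, for large $h$,
$$\Psi_h-\Psi_{h+1}=\sum_l w_l^*\log(1+g_l)\ge(1-\nu/2)\|X_h\|^2-C\|X_h\|^3\ge0 .$$
If $w^*$ is an accumulation point, it follows that $\Psi_h\to0$, so $w^{(h)}\to w^*$. Since $\Psi_h$ is bounded for every optimal $w^*$, the limit has support $S_0$. ∎

The next lemma removes one level of the construction, in the spirit of a center manifold reduction (Carr, 1981). The division of indices at the first level, and the resulting quadratic recurrence, correspond to those of Nakagawa et al. (2021).

We need the lemma in both discrete and continuous time. In discrete time, $\partial$ denotes the forward difference. In continuous time, functions are locally Lipschitz, $\partial$ is the derivative, and relations involving $\partial$ hold almost everywhere.

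**Lemma 4.** *Let $S$ and $Z$ be disjoint finite sets, and let $a_l$, $l\in S\cup Z$, be vectors in a Euclidean space. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{a_l:l\in S\}$. Put $b_l=a_l-\Pi a_l$, and assume $0\notin\operatorname{conv}\{b_l:l\in Z\}$.*

*Let $y_l(t)>0$ converge to $y_l^\infty$, where $y^\infty$ has support $S$. Put $X=\sum_l(y_l-y_l^\infty)a_l$, and suppose that*
$$\partial y_l/y_l=-\langle a_l,Y\rangle+O(e^{-ct})\quad\text{for all } l,\qquad\text{where } Y=X+O(\|X\|^2).$$
*In discrete time, assume also that the operator $K=\sum_{l\in S}y_l^\infty\langle a_l,\cdot\rangle a_l$ on $V$ has norm less than $2$.*

*If $Z=\emptyset$, then $y-y^\infty$ decays exponentially. Otherwise $y_Z=O(1/t)$, and*
$$\partial\log y_l=-\Big\langle b_l,\sum_{i\in Z}y_ib_i\Big\rangle+O(t^{-2})\qquad(l\in Z), \tag{11}$$
$$y-y^\infty=Gy_Z+O(t^{-2}). \tag{12}$$
*Here $G$ is a linear map such that $(Gz)_Z=z$ and $\sum_l(Gz)_la_l=\sum_{l\in Z}z_lb_l$ for all $z\in\mathbb R^Z$.*

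**Proof.** Put $\xi=\Pi X$, $\eta=X-\xi=\sum_Zy_lb_l$ and $\sigma=\sum_Zy_l$. The assumption on the convex hull gives $c\sigma\le\|\eta\|\le C\sigma$. For $l\in S$ we have $\langle a_l,X\rangle=\langle a_l,\xi\rangle$. Therefore
$$\partial\xi=\sum_l(\partial y_l)\Pi a_l=-K\xi+o(\|\xi\|)+O(\sigma^2+e^{-ct}).$$
The operator $K$ is positive definite on $V$, and in discrete time $\|I-K\|<1$. Hence, for some $\theta\in(0,1/2)$ and all large $t$,
$$\partial\|\xi\|\le-2\theta\|\xi\|+C(\sigma^2+e^{-ct}). \tag{13}$$
If $Z=\emptyset$, then $X=\xi$ decays exponentially by (13). So do $\partial y$ and $y-y^\infty$.

Now let $Z\ne\emptyset$. Since $X\to0$, we have $\partial\sigma/\sigma\to0$. Thus $e^{-ct}=O(\sigma^2)$, and $\partial(\sigma^2)\ge-\theta\sigma^2$ eventually. Fix a large time $t_1$. For $C'$ large enough, $f=\|\xi\|-C'\sigma^2$ satisfies $f(t_1)\le0$ and, by (13), $\partial f\le-2\theta f$ for $t\ge t_1$. Hence $f\le0$ from then on, so $\xi=O(\sigma^2)$.

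It follows that
$$\partial y_l/y_l=-\langle b_l,\eta\rangle+O(\sigma^2)\quad(l\in Z),\qquad\partial\sigma=-\|\eta\|^2+O(\sigma^3).$$
Thus $\partial(1/\sigma)$ eventually lies between two positive constants, and $\sigma$ has order $1/t$. This proves (11).

Next, $\Pi Y=\xi+O(\|X\|^2)=O(t^{-2})$. For $l\in S$ we get
$$\partial\log y_l=-\langle a_l,\Pi Y\rangle+O(t^{-4}).$$
Let $\zeta(t)=O(1/t)$ be the sum, or the integral, of $\Pi Y$ from $t$ to infinity. Then
$$y_l-y_l^\infty=y_l^\infty\langle a_l,\zeta\rangle+O(t^{-2})\qquad(l\in S).$$
Substituting this in the definition of $\xi$, and using $\xi=O(t^{-2})$, gives
$$K\zeta+\sum_{i\in Z}y_i\Pi a_i=O(t^{-2}).$$
So (12) holds with $(Gz)_l=z_l$ on $Z$ and
$$(Gz)_l=-y_l^\infty\Big\langle a_l,K^{-1}\sum_{i\in Z}z_i\Pi a_i\Big\rangle\qquad(l\in S).$$
Finally, $\sum_S(Gz)_la_l=-\sum_Zz_i\Pi a_i$, which gives the stated identity for $G$. ∎

Without its error term, (11) in continuous time comes from the gradient flow of a sum of exponentials. Iterated logarithms in related flows were found by Haiden, Katzarkov, Kontsevich and Pandit (2023) for quiver representations; see also Ibáñez Núñez (2023). We do not claim that phenomenon as new for such flows. Here we need an expansion that tolerates the error term, and we prove one directly. The Lyapunov function is the standard one for entropic gradient flows (Alvarez, Bolte and Brahic, 2004).

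**Lemma 5.** *Let $1\le j\le m$, and put $a_l=P_{j-1}A_l$ for $l\in Z_{j-1}$. Suppose that positive, locally Lipschitz functions $y_l$ satisfy*
$$\frac{y_l'}{y_l}=-\Big\langle a_l,\sum_{i\in Z_{j-1}}y_ia_i\Big\rangle+O(t^{-2})\qquad(l\in Z_{j-1}).$$
*Then*
$$y(t)=\sum_{i=j}^m\frac{u_i}{L_{i-j+1}(t)}+O(E_{m-j+1}(t)),$$
*where $\sum_l u_{il}a_l=B_i$, and the restriction of $u_i$ to $Z_{i-1}$ is a minimizer of $Q_i$ with support $S_i$.*

**Proof.** We use downward induction on $j$. Put $z(\tau)=e^\tau y(e^\tau)$. Then
$$\frac{z_l'}{z_l}=1-\Big\langle a_l,\sum_iz_ia_i\Big\rangle+O(e^{-\tau})=-\{\nabla Q_j(z)\}_l+O(e^{-\tau}). \tag{14}$$
For a minimizer $z^*$ of $Q_j$, let
$$\Psi=\sum_l\{z_l^*\log(z_l^*/z_l)-z_l^*+z_l\}\ge0 .$$
We have $\|z\|_1\le C(1+\Psi)$. By convexity of $Q_j$,
$$\Psi'=\sum_l(z_l-z_l^*)\frac{z_l'}{z_l}\le-\{Q_j(z)-\min Q_j\}+Ce^{-\tau}(1+\Psi).$$
Gronwall's inequality shows that $\Psi$, and hence $z$, is bounded. The last display then shows that $\Psi$ converges and that $Q_j(z)-\min Q_j$ is integrable.

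Consequently some accumulation point $z^\infty$ of $z$ is a minimizer. Taking $z^*=z^\infty$ gives $\Psi\to0$, so $z\to z^\infty$. Since $\Psi$ is bounded for every minimizer $z^*$, the support of $z^\infty$ is $S_j$.

For $l\in Z_{j-1}\setminus(S_j\cup Z_j)$, the right side of (14) tends to $1-\langle A_l,B_j\rangle<0$, so $z_l$ decays exponentially. For $l\in S_j\cup Z_j$, (14) becomes
$$\frac{z_l'}{z_l}=-\Big\langle a_l,\sum_{i\in S_j\cup Z_j}(z_i-z_i^\infty)a_i\Big\rangle+O(e^{-c\tau}).$$
By Lemma 2, Lemma 4 applies in continuous time with $S=S_j$, $Z=Z_j$, $Y=X$ and $b_l=P_jA_l$.

If $j=m$, we obtain $z=z^\infty+O(E_0(\tau))$. If $j<m$, then (11) is the hypothesis of the present lemma at level $j+1$, so we may expand $z_{Z_j}$. Insert this expansion in (12), and extend the coefficient vectors by zero outside $S_j\cup Z_j$. The error $O(\tau^{-2})$ in (12) is $O(E_{m-j}(\tau))$. In both cases,
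$$z(\tau)=z^\infty+\sum_{i=j+1}^m\frac{u_i}{L_{i-j}(\tau)}+O(E_{m-j}(\tau)).$$
The two identities for $G$ give the stated properties of $u_i$ for $i>j$, and we set $u_j=z^\infty$. To finish, use $y(t)=z(\log t)/t$, together with $tL_n(\log t)=L_{n+1}(t)$ and $E_n(\log t)/t=E_{n+1}(t)$. ∎

**Proof of Theorems 2 and 5.** By Lemma 3, $r_l(w^{(h)})\to\rho_l$. Hence the weights outside $S_0\cup Z_0$ decay exponentially. Deleting their contribution from $X_h$ changes $Y(X_h)$ by an exponentially small amount. By (9), (10) and Lemma 2, Lemma 4 therefore applies in discrete time with $S=S_0$, $Z=Z_0$ and $a_l=A_l$. This proves (2) when $m=0$.

Let $m\ge1$. For $l\in Z_0$, define $y_l(t)$ by interpolating $\log w_l^{(h)}$ linearly between integers. Since $w_l^{(h)}=O(1/h)$, equation (11) gives $y_l(t)=w_l^{(\lfloor t\rfloor)}+O(t^{-2})$. Thus (11) yields the hypothesis of Lemma 5 with $j=1$. Inserting the conclusion of that lemma in (12) proves (a).

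By (10) and (a), for large $h$,
$$\log w_l^{(h+1)}-\log w_l^{(h)}=\log\rho_l-\sum_{j=1}^m\frac{\langle A_l,B_j\rangle}{\rho_lL_j(h)}+O(E_m(h)).$$
For $j\ge1$ we have $(\log\lambda_j)'=1/L_j$. Hence $E_m$ is summable, and the partial sums of $1/L_j$ equal $\log\lambda_j(h)+\text{const}+o(1)$. Summing and exponentiating proves (b). ∎

**Proof of Theorem 3.** Suppose first that a problem has $Z_0=\{1,\dots,n\}$ and
$$P_0A_j=F_1+\dots+F_j\qquad(1\le j\le n), \tag{15}$$
where the $F_i$ are nonzero and mutually orthogonal. Then $Q_1$ is strictly convex, and its gradient vanishes at $(\|F_1\|^{-2},0,\dots,0)$. Thus $S_1=\{1\}$, $Z_1=\{2,\dots,n\}$ and $P_1A_j=F_2+\dots+F_j$. Repeating the argument shows that the depth is $n$ and that $S_j=\{j\}$. Theorem 2(a) then gives
$$w_j^{(h)}\sim\|F_j\|^{-2}/L_j(h).$$

For (a), choose small nonzero symmetric matrices $F_1,\dots,F_m$ of trace zero, orthogonal in the trace inner product. Put $A_j=I+F_1+\dots+F_j$ for $j\le m$, and $A_{m+1}=I$. These matrices are positive definite and linearly independent. By Theorem 1, $M^*=I$ and all $d_l^*=1$. Hence $S_0=\{m+1\}$, and (15) holds.

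For (b), let $e_1,\dots,e_p$ be the standard basis, let $e=p^{-1/2}(1,\dots,1)^\top$, and let $o_1,\dots,o_{p-1}$ be an orthonormal basis of $e^\perp$. For $1\le j\le p-1$ put
$$x_j=e\cos\theta_j+\frac{o_1+\dots+o_j}{\sqrt j}\sin\theta_j,\qquad\text{where}\quad\sin\theta_j\cos\theta_j=\frac{\sqrt j}{2\sqrt p}.$$
The other design points are $e$ and the vectors $(e_i-e_{i'})/\sqrt2$ with $i<i'$. The outer products of these other points form a basis of the space $V$ of symmetric matrices that are block diagonal for $\mathbb Re\oplus e^\perp$.

Weight $1/p$ on $e$ and weight $2/p^2$ on each difference vector give the matrix $I/p$. All design points are unit vectors. Hence $M^*=I/p$, all $d_l^*=1$, and $\langle X,Y\rangle=p\operatorname{tr}(XY)$. The projection of $x_jx_j^\top$ onto $V^\perp$ is $F_1+\dots+F_j$, where
$$F_i=\frac{eo_i^\top+o_ie^\top}{2\sqrt p},\qquad\|F_i\|^2=\frac12 .$$
The $F_i$ are orthogonal, so all the outer products are linearly independent. Thus the optimal allocation is unique, $V_0=V$, and (15) holds. ∎

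**Proof of Theorem 4(a).** For completeness we first derive the known bound on the criterion. The iteration (1) is unchanged by an invertible linear transformation of the $x_l$, so assume $M^*=I$. Then $x_l^\top x_l\le p$, with equality on the support of an optimal $w^*$. Also $w_l^*\le1/p$, because $w_l^*x_lx_l^\top\preceq I$.

On that support, Jensen's inequality gives $\log d_l(w)\ge-x_l^\top\{\log M(w)\}x_l/p$. Hence
$$\sum_l w_l^*\log d_l(w)\ge-p^{-1}\log\det M(w).$$
Sum this over the iterates $0,\dots,h$. By monotonicity of the determinant and nonnegativity of relative entropy,
$$-\frac{h+1}{p}\log\det M(w^{(h)})\le\sum_l w_l^*\log\frac{w_l^{(h+1)}}{w_l^{(0)}}\le\sum_l w_l^*\log\frac{w_l^*}{w_l^{(0)}}\le\log\frac kp .$$

The eigenvalues $\mu_i$ of $M(w^{(h)})$ sum to at most $p$. If (4) fails, the smallest of them is below $1/(1+\varepsilon)$, and so
$$-\log\det M(w^{(h)})\ge\sum_i(\mu_i-1-\log\mu_i)\ge\tfrac12(1-\mu_{\min})^2>\varepsilon^2/8 .$$
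Thus failure of (4) at step $h$ implies $h+1<8p\,\varepsilon^{-2}\log(k/p)$. ∎

For the lower bound we build a problem in which the weight of one design point first becomes extremely small. A slow exchange among the other points then makes this point violate (4), and its weight takes a long time to recover.

**Lemma 6.** *There are absolute constants $R_*>400$ and $\varepsilon_0>0$ with the following property. Let $q\ge2$ and $n\ge16$ be integers, let $0<\varepsilon\le\varepsilon_0$, and let $R_*\le R\le\varepsilon^{-2/3}$. Put*
$$H_q=\frac{q\log n}{480\,\varepsilon^2}.$$
*There is a linear regression problem in $\mathbb R^q$, with between $q(n+1)$ and $2q(n+1)$ points, for which the iterates from equal weights violate (4) whenever*
$$H_qR^{-3/2}\le h\le H_qR^{-1}. \tag{16}$$

**Proof.** Put
$$\delta=R\varepsilon,\qquad a=1+\frac{\delta(1+6\delta)}{q-1},\qquad c=1-\delta+4\varepsilon,\qquad t_0=\frac{q\log n}{\delta^2}.$$
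Then $\delta\le\varepsilon^{1/3}\le1/6$ if $\varepsilon_0$ is small, and $c\le1-3\delta/4$. Take three groups of points, where $1\le i<q$ and both signs are used:

1. $n$ copies of each vector $\sqrt{q-1}\,e_i\pm e_q$;
2. one copy of each vector $\sqrt{(q-1)a}\,e_i\pm\sqrt{1-\delta}\,e_q$;
3. the single vector $\sqrt{qc}\,e_q$.

There are $2(q-1)(n+1)+1$ points. By symmetry, the weights remain constant within each group.

*The recurrence.* Rescale the weights so that the group totals are $1-s$, $s$ and $u/(qc)$. The rescaled information matrix is $\operatorname{diag}(\mu_1I_{q-1},\mu_2)$, where
$$\mu_1=1+(a-1)s,\qquad\mu_2=1-\delta s+u .$$
Up to the common factor $1+u/(qc)\ge1$, the values of $d_l$ in the three groups are
$$D_1=\frac{q-1}{q\mu_1}+\frac1{q\mu_2},\qquad D_2=\frac{(q-1)a}{q\mu_1}+\frac{1-\delta}{q\mu_2},\qquad D_3=\frac c{\mu_2}.$$
Let $\psi=\log\{s/(1-s)\}$. Initially $\psi_0=-\log n$ and $u_0\le1/n$. Since $(1-s)D_1+sD_2=1-u/(q\mu_2)$, one step of (1) gives
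$$\psi^+=\psi+\log\frac{D_2}{D_1},\qquad u^+=\frac{cu}{\mu_2-u/q}\le\frac{cu}{1-\delta s}.$$
In particular,
$$u^+\le(1+5\varepsilon)u\ \text{ always},\qquad u^+\le(1-\delta/2)u\ \text{ if } s\le1/4. \tag{17}$$

We have $1\le\mu_1\le1+2\delta$ and $1-\delta\le\mu_2\le1+u$. Since $\delta\le1/6$, it follows that
$$D_2-D_1=\frac\delta q\Big(\frac{1+6\delta}{\mu_1}-\frac1{\mu_2}\Big)\in\Big[\frac{\delta^2}q,\ \frac{\delta(6\delta+u)}q\Big].$$
Moreover $D_1\le2$, and $D_1\ge1/2$ if $u\le1$. Therefore
$$\psi^+-\psi\ge\frac{\delta^2}{4q}\ \text{ always},\qquad\psi^+-\psi\le\frac{12\delta^2+2\delta u}{q}\ \text{ if } u\le1. \tag{18}$$

*Decay of the third weight.* We claim that $s_h\le1/4$ for $h\le t_0/24$. If this holds at all earlier steps, then (17) gives $u_t\le(1-\delta/2)^t/n$ for $t\le h$. By (18),
$$\psi_h\le-\log n+\tfrac12\log n+\frac4{qn}<-\log3 .$$
This proves the claim by induction. By (17),
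$$u_h\le\exp(-\delta t_0/48+5\varepsilon h)\qquad\text{for } h>t_0/24. \tag{19}$$

*Violation of (4).* The range (16) is $R^{1/2}t_0/480\le h\le Rt_0/480$. In this range $h>t_0/24$, because $R>400$. By (19),
$$u_h\le e^{-\delta t_0/96}\le\exp(-\varepsilon^{-1/3}/96)\le\varepsilon$$
if $\varepsilon_0$ is small enough. By (18),
$$\psi_h\ge(R^{1/2}/1920-1)\log n\ge\log R$$
if $R_*$ is large enough. Hence $(1-s_h)\delta\le\varepsilon$, and $\mu_2\le1-\delta+2\varepsilon\le1$. It follows that $D_3\ge1+2\varepsilon$, so (4) fails. ∎

**Proof of Theorem 4(b).** Decrease $\varepsilon_0$ so that $R_*\le\varepsilon_0^{-2/3}$. Put $n=\lfloor k/(2p)\rfloor-1$. Then $n\ge16$ and $\log n\ge\frac12\log(k/p)$. We place several problems, called blocks, in mutually orthogonal subspaces of $\mathbb R^p$.

Consider a block of dimension $q$ and total weight $\omega$. Let $\tilde d_l$ be computed within the block from its normalized weights. Then $d_l=q\tilde d_l/(p\omega)$. Consequently the normalized weights of each block follow (1) for that block alone. For $h\ge1$ we have $\omega=q/p$, and so $d_l=\tilde d_l$.

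Let $J=\lfloor p/8\rfloor$, and put
$$R_j=\max\{R_*,\varepsilon^{-(2/3)^j}\}\qquad(1\le j\le J).$$
Let $\bar q\ge2$ be the largest power of two not exceeding $p/4$. Use the following blocks:

- the problems of Lemma 6 with $(q,R)=(2,R_j)$, for $j=1,\dots,J$;
- the problems of Lemma 6 with $R=R_J$, for each power of two $q$ with $4\le q\le\bar q$;
- in each remaining dimension, a one-dimensional problem with $n$ points equal to $1$ and one point equal to $\sqrt{1+4\varepsilon}$.

The first two kinds occupy at most $p/4+p/2$ dimensions, so the third kind occurs. The total number of points lies between $p(n+1)$ and $2p(n+1)\le k$.

In a one-dimensional block, the last point has odds $(1+4\varepsilon)^h/n$ against the others. For $h\le(\log n)/(4\varepsilon)$ these odds are at most $1$, so at that point
$$\tilde d_l\ge\frac{1+4\varepsilon}{1+2\varepsilon}>1+\varepsilon .$$
At $h=0$ this block has $\omega\le1/p$, so $d_l\ge\tilde d_l$ then as well. Thus (4) fails on $[0,(\log n)/(4\varepsilon)]$.

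The intervals (16) of the other blocks extend this interval without gaps, because
$$H_2R_1^{-3/2}=\frac{\log n}{240\,\varepsilon},\qquad H_2R_{j+1}^{-3/2}\le H_2R_j^{-1},\qquad H_{2q}R_J^{-3/2}\le H_qR_J^{-1}.$$
Hence (4) fails at every step up to
$$\frac{H_{\bar q}}{R_J}\ge\frac{p\,\varepsilon^{-2+\gamma_p}\log(k/p)}{7680\,R_*},$$
which proves the lower bound. Only finitely many strict inequalities are involved, so a small perturbation also makes the design points distinct.

Finally, if $p\ge20\log\log(1/\varepsilon)$, then $\gamma_p\le\frac32(2/3)^{p/8}\le3/\{2\log(1/\varepsilon)\}$. Thus $\varepsilon^{\gamma_p}\ge e^{-3/2}$, and the bounds in (a) and (b) agree up to absolute constant factors. ∎
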